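# Sharp Thresholds for Proximity Matrix Factorization on Sparse Two-Class Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embedding methods such as STRAP and Lemane compute a random walk proximity, discard its small entries, take logarithms, and apply a truncated SVD. Lemane also learns the probability $\alpha_l$ that the walk stops at hop $l$. This raises the question of which stopping probabilities are the right ones, and how much the choice can matter.

We answer this question for node classification on the balanced two-class degree-corrected block model with bounded expected degrees and homophily $\lambda>0$. An embedding is scored by the best correlation between the labels and a linear function of it. We consider fixed stopping probabilities that converge to a limit $\alpha\in(0,1]$, at most exponentially fast if $\alpha=1$, and we determine an exact threshold $\lambda_c(\alpha)$. Above it, polylogarithmic dimension and a suitable cutoff give constant correlation. Below it, the correlation vanishes even in dimension $n^{1-\varepsilon}$, for every vanishing cutoff that keeps walks of length $o(\log n)$. The threshold equals the Kesten–Stigum bound, below which no embedding of dimension $o(n)$ succeeds, if and only if $\alpha=1$. Thus Poisson walk lengths are optimal in this sense, and personalized PageRank never is. For each fixed teleport probability, PageRank can lose a factor polynomial in the branching number of the graph. The proof uses a general bound on the number of outlier eigenvalues of matrices that are computed locally from a sparse random graph.

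## 1 Introduction

A node embedding assigns a short vector to each node of a graph, so that a simple model can read properties of the node from its vector. One successful way to build it is to factorize a sparse proximity matrix. STRAP [22] starts from personalized PageRank (PPR), removes the scores below a cutoff $\delta$, takes the logarithm of the rest, and keeps the leading singular vectors. Zhang, Xie, Wang and Huang [23] observed that one proximity need not suit every dataset. Their method, Lemane, lets the stopping probability of the walk depend on the hop and trains these probabilities.

The evidence for this idea is experimental. It does not tell us whether another proximity can expose labels that PPR misses, or which proximities are best. The published analyses of related embeddings that we know need growing degrees, where the logarithm can be linearized or the matrix concentrates around a population version. Neither happens at bounded degree. There, each entry depends on a whole neighborhood through backtracking walks, and the cutoff makes this dependence discontinuous.

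**Contribution.** We find the exact threshold of this pipeline on the two-class degree-corrected block model with bounded expected degrees. Let $\lambda>0$ be the homophily and $\kappa$ the branching number. Success means that a linear function of the embedding has constant correlation with the labels. Suppose that the stopping probabilities converge to $\alpha\in(0,1]$, subject to the rate condition in Section 3.1.

- There is an explicit number $\lambda_c(\alpha)$ above which polylogarithmic dimension suffices for a suitable cutoff. Below it, dimension $n^{1-\varepsilon}$ fails for every vanishing cutoff with walk length $o(\log n)$ (Theorem 2).
- We have $\lambda_c(\alpha)=\kappa^{-1/2}$ exactly when $\alpha=1$ (Theorem 1). No embedding of dimension $o(n)$ succeeds below this value (Theorem 3).
- For each fixed $\alpha<1$ there are models with $\kappa\to\infty$ in which $\lambda_c(\alpha)$ is at least of order $\kappa^{-1/3}$ (Theorem 1).

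In particular, for each model and each PPR parameter, there is an interval of homophily values on which the PPR embedding fails and a hop-dependent one succeeds.

The main tool is Theorem 4. It bounds the number of large eigenvalues of a matrix whose rows are determined by neighborhoods in a sparse random graph. It needs no formula for the entries, which is what allows us to handle the logarithm and the cutoff.

## 2 Related Work

Three lines of work are close to ours. We review them and then credit the techniques that we use.

**Random walk embeddings on block models.** NetMF [18] interprets DeepWalk as the factorization of a log-proximity matrix. Recovery guarantees for DeepWalk and node2vec are proved in [3, 6, 24] for growing degrees. Kojaku et al. [12] argue that node2vec reaches the Kesten–Stigum (KS) threshold. Their derivation linearizes the logarithm and assumes a large average degree, and they leave the sparser case open.

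**Spectral methods at bounded degree.** The KS threshold is attained by self-avoiding walk counts [15], the non-backtracking matrix [5, 11], and, by recent work of Dong and McKenzie [8], the Bethe Hessian. Detection below it is impossible for two symmetric classes [16]. The closest results to ours concern graph powers [1] and distance matrices [20], where a nonlinear operation also regularizes the spectrum. They use a radius of order $\log n$ and need only two eigenvectors, which is fewer than we need. Their matrices depend on the distance alone and are analyzed through self-avoiding walk counts. A proximity matrix has no such reduction, and its threshold turns out to differ from KS in general.

**Choosing hop weights.** Kloumann, Ugander and Kleinberg [13] optimize hop weights for seed set expansion in dense block models. Ghandali [10] compares PPR with weighted path counts as pair tests in sparse models. Both study linear statistics of walks, without a logarithm or a factorization.

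**Techniques.** Our function $\Lambda$ is a random walk analogue of the fractional moment function of Aizenman and Warzel [2]. We study it with the spine construction [14] and with Erdős's antichain argument [9]. Theorem 4 resamples the boundary of a ball, an idea used for regular graphs by Bauerschmidt, Huang and Yau [4]. It combines this with a Davis–Kahan estimate [7] and the matrix Chernoff bound [21]. Theorem 3 is a routine use of the second moment method of [16].

## 3 Threshold Framework

Section 3.1 fixes the embedding and the graph model. Section 3.2 defines the threshold, and Section 3.3 states the main result.

### 3.1 Embedding and Graph Model

Let $G$ be an undirected graph on $n$ nodes, with degrees $d_v$ and transition matrix $P$. Isolated nodes have $P(v,v)=1$. Given stopping probabilities $\alpha_l\in(0,1)$, the walk stops at hop $l$ with probability
$$w_l=\alpha_l\prod_{j<l}(1-\alpha_j).$$

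We call the stopping probabilities *regular with limit $\alpha$* if they do not depend on $n$, they converge to $\alpha\in(0,1]$, and $1-\alpha_l\ge e^{-C(l+1)}$ for some $C$. The last condition is automatic when $\alpha<1$. PPR is the case $\alpha_l\equiv\alpha<1$. Poisson walk lengths, $w_l=e^{-t}t^l/l!$, give $1-\alpha_l\sim t/l$ and hence $\alpha=1$.

The following is the final embedding of [23], computed from exact scores. Walks are truncated where the discarded probability falls to the cutoff.

> **Algorithm 1: Proximity-Embedding$(G,(\alpha_l),\delta,k)$**
> 1. Let $L$ be the least integer with $\sum_{l>L}w_l\le\delta$.
> 2. Set $S=\sum_{l=0}^Lw_lP^l$. Obtain $S^\delta$ by setting all entries that are at most $\delta$ to zero.
> 3. Set $M(u,v)=\log\big((S^\delta(u,v)+S^\delta(v,u))/\delta\big)$ if the numerator is positive, and $M(u,v)=0$ otherwise.
> 4. Compute a rank-$k$ truncated SVD $\mathbf U\Sigma\mathbf V^\top$ of $M$.
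> 5. Return $\mathbf X=\mathbf U\sqrt\Sigma$ and $\mathbf Y=\mathbf V\sqrt\Sigma$.

**Graph model.** Each node has a uniform label $\sigma_u\in\{\pm1\}$ and a weight $\Phi_u$, all independent. The weights have a fixed law supported in a compact subset of $(0,\infty)$. Put $\bar d=\mathbb E\Phi$ and $\kappa=\mathbb E\Phi^2/\bar d$, and assume $\kappa>1$. For a fixed $\lambda\in(0,1)$, each pair is joined independently with probability
$$\frac{\Phi_u\Phi_v}{n\bar d}\,(1+\lambda\sigma_u\sigma_v).$$
Constant weights give the usual two-class block model. The KS threshold is $\lambda=\kappa^{-1/2}$.

**Quality measure.** Let $\Pi$ be the orthogonal projector onto the column space of $[\mathbf X,\mathbf Y]$. The *overlap* of the embedding is
$$\mathrm{ov}=\|\Pi\sigma\|^2/n.$$
This is the largest squared correlation between $\sigma$ and a linear function of the embedding.

### 3.2 The Threshold Function

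Locally, $G$ looks like a Galton–Watson tree $T$. Its root $o$ has $\mathrm{Poisson}(\Phi)$ children. Every other node has $N\sim\mathrm{Poisson}(\Phi^*)$ children, where $\Phi^*$ has the size-biased law of $\Phi$, so that $\mathbb EN=\kappa$. Independently of the shape of $T$, each child copies its parent's label with probability $(1+\lambda)/2$.

Let $|v|$ be the depth of $v$, and let $\tau$ be the time at which a simple random walk on $T$ hits $o$. For $z\in(0,1)$ and $\theta\ge0$, define
$$F_z(v)=\mathrm E_v[z^\tau],\qquad \Lambda_z(\theta)=\lim_{j\to\infty}\Big(\mathbb E\sum_{|v|=j}F_z(v)^\theta\Big)^{1/j}.\tag{1}$$
Here $\mathrm E_v$ averages over the walk from $v$, and $\mathbb E$ averages over the tree. Lemma 1 shows that the limit exists and decreases continuously from $\kappa$ to $0$ as $\theta$ grows. For $\alpha<1$, set
$$\lambda_c(\alpha)=\frac1{\Lambda_{1-\alpha}(\theta_*/2)},\qquad\text{where }\Lambda_{1-\alpha}(\theta_*)=1.\tag{2}$$
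Finally, set $\lambda_c(1)=\kappa^{-1/2}$.

To explain (2), a row of $M$ has about $\delta^{-\theta_*}$ nonzero entries, so its noise level is about $\delta^{-\theta_*/2}$. Its correlation with the labels is about $\delta^{-\theta}$, where $\lambda\Lambda_{1-\alpha}(\theta)=1$. The two are equal at $\lambda_c(\alpha)$.

**Theorem 1.** *The threshold function has the following properties.*

*(a) For every weight law and every $\alpha\in(0,1)$, we have $\kappa^{-1/2}<\lambda_c(\alpha)<1$.*

*(b) For every weight law, $\lambda_c(\alpha)\to\kappa^{-1/2}$ as $\alpha\to1$.*

*(c) For every $\alpha\in(0,1)$, there are $c>0$ and two-point weight laws with $\kappa\to\infty$ such that $\lambda_c(\alpha)\ge c\,\kappa^{-1/3}$.*

Proofs are deferred to Appendix A.

### 3.3 Which Stopping Probabilities Are Optimal

We write "w.h.p." for "with probability tending to one".

**Theorem 2.** *Fix the graph model and regular stopping probabilities with limit $\alpha\in(0,1]$. Choose $\delta=\delta_n$ so that $L\to\infty$ and $L=o(\log n)$.*

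*(i) If $\lambda>\lambda_c(\alpha)$, there are constants $c,C>0$, depending only on the model and the stopping probabilities, such that $\mathrm{ov}\ge c$ w.h.p. whenever $L\ge C\log\log n$ and $k\ge e^{CL}$.*

*(ii) If $\lambda<\lambda_c(\alpha)$, then $\mathrm{ov}\to0$ in probability whenever $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

Taking $L=\lceil C\log\log n\rceil$ in (i) gives polylogarithmic dimension. The next theorem shows that no other method improves on $\lambda_c(1)$.

**Theorem 3.** *If $\kappa\lambda^2<1$, then every embedding of dimension $o(n)$ computed from $G$ has overlap tending to zero in probability.*

Together, Theorems 1–3 say that regular stopping probabilities attain the optimal threshold if and only if they tend to one. The reason is the shape of the neighborhood that survives the cutoff. For $\alpha<1$, it extends further along paths through low-degree nodes, where the labels have had more steps to decorrelate. For $\alpha=1$, its radius is asymptotically the same along all typical paths.

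**Remark (cost).** Part (i) holds for any projector with $\|(I-\Pi)M\|\le2\,\mathrm{sv}_{k+1}(M)$, where $\mathrm{sv}_i$ is the $i$-th singular value. For $L=O(\log\log n)$ and polylogarithmic $k$, both $M$ and a randomized SVD with this guarantee [17] take $n\,\mathrm{polylog}\,n$ time. Few labels are needed. From $q$ uniformly sampled nodes $u_i$, the vector $\frac nq\sum_i\sigma_{u_i}\Pi e_{u_i}$ estimates $\Pi\sigma$ with mean squared error at most $n\operatorname{tr}(\Pi)/q\le2nk/q$.

**Remark (scope).** The experiments of [23] try geometric and Poisson initializations, and they report the Poisson one for all four classification datasets. This agrees with Theorem 2 but does not test it, since they use $L=15$. Part (ii) concerns linear correlation, and it does not exclude a gain from nonlinear processing such as row normalization. We make no claim at $\lambda=\lambda_c(\alpha)$ or about the convergence of gradient training.

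## 4 Outliers of Local Matrices

Calculations on $T$ describe $M\sigma$. They do not show that $M\sigma$ lies in a few leading directions, because that is a global property of $G$. This section supplies the missing bound.

### 4.1 A General Bound

Let $B(u,r)$ be the ball of radius $r\ge1$ around $u$. A rule $G\mapsto M(G)$ with symmetric values is *$r$-local* if row $u$ is supported on $B(u,r)$ and is determined by the subgraph induced on that ball. When nodes are deleted, we pad the matrix with zeros.

**Theorem 4.** *Let $G$ have $n\ge2$ nodes and independent edges, each of probability at most $p$, where $p\ge1/n$. Let $M$ be $r$-local, fix $\rho>0$, and put $R=\max_u|B(u,r)|$. With probability at least $1-n^{-2}$, the following implication holds. If*
$$\|M(G)-M(G\setminus B(u,r))\|\le\rho\quad\text{for every }u,$$
*then the projector onto the eigenvalues of $M(G)$ of modulus greater than $36\rho\lceil\log_2n\rceil^{3/2}$ has all diagonal entries at most $pR^2$. In particular, there are at most $npR^2$ such eigenvalues.*

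The idea is that a deleted ball is attached to random places in the rest of the graph. Those places cannot all be aligned with one leading eigenvector. Hence the leading eigenspace becomes flatter each time we raise the spectral cutoff.

### 4.2 The Proximity Matrix

For the matrix $M$ of Algorithm 1, let $\mathrm{load}(x)$ be the sum of $M(u,v)^2$ over all ordered pairs $(u,v)$ that have a shortest path containing $x$. The next theorem reduces the spectral question to a tail bound on the tree.

**Theorem 5.** *In the graph model of Section 3.1, let $1\le L=o(\log n)$. Suppose that $H=H_n>0$ satisfies $\mathbb P(\mathrm{load}(o)>H)=o(1/n)$ on $T$. Then, for a constant $C$ depending on the model, w.h.p.*
$$\mathrm{sv}_{k+1}(M)\le CL^2\sqrt H\,\log^{3/2}n\qquad\text{for all }k\ge e^{CL}\log^3n.$$

## 5 Conclusion

On sparse two-class block models, the linear classification threshold of log-proximity factorization depends on regular stopping probabilities only through their limit. It is optimal exactly when that limit is one. The least sufficient dimension, the behavior at the threshold, and the case $\alpha_l\to0$ are not settled here.

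## A Proofs

Constants $c,C>0$ may change from line to line. They may depend on the model, the stopping probabilities and fixed auxiliary parameters, but not on $n$, $\delta$ or a depth. We write $\asymp$ for equality up to such constants, and $\log_+x=\max(\log x,0)$.

The subtree at $v$ is $T_v$. *Cutting at $v$* deletes the strict descendants of $v$. The *planted tree* is $T$ conditioned on $d_o=1$. The proofs of Theorems 3–5 use nothing from the proof of Theorem 2 except Lemma 2.

### Proof of Theorem 1

Fix $z\in(0,1)$. For $x\ne o$, let $f(x)$ be the expectation of $z^{\tau'}$, where $\tau'$ is the time that a walk from $x$ takes to hit the parent of $x$. Then $F_z(v)$ is the product of $f(x)$ over the path from $o$ to $v$, excluding $o$. Conditioning on the first step gives
$$f(x)=\frac z{1+\sum_{y\text{ child of }x}(1-zf(y))},\qquad \frac z{d_x}\le f(x)\le\min\Big\{z,\frac z{(1-z^2)d_x}\Big\}.\tag{3}$$
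The recursion is increasing in each $f(y)$, and leaves have the maximal value $z$. So cutting can only increase $f$. Let $\hat F_z(v)$ be $F_z(v)$ in the tree cut at $v$, with $\hat F_z(o)=1$. For $v\neq o$,
$$F_z(v)\le\hat F_z(v)\le z^{|v|},\qquad d_vF_z(v)\le C\hat F_z(v).\tag{4}$$

We use the many-to-one formula. In the planted tree, an expected sum over the nodes $v$ of depth $j+1$ equals $\kappa^j$ times an expectation over a tree with a marked path to $v$. Each of the $j$ inner nodes of the path has an independent number $\hat N$ of side children, where $\mathbb P(\hat N=i)=(i+1)\mathbb P(N=i+1)/\kappa$. The subtrees at these children and at $v$ are independent Galton–Watson trees. In $T$, the factor is $\bar d\kappa^j$.

Number the inner nodes starting from $v$. Let $B_i$ be the sum of $1-zf(y)$ over the side children $y$ of the $i$-th one. These variables are i.i.d. For $y\in[0,z]$, put
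$$Y_0=y,\qquad Y_i=\frac z{2+B_i-zY_{i-1}},\qquad W_j(y)=Y_1\cdots Y_j,\qquad W_j=W_j(z).$$
The parent of $v$ then has $F_z$-value $W_j(f(v))$, and $\hat F_z(v)=zW_j$. Also,
$$\frac z{2+\hat N_i}\le Y_i\le\min\Big\{z,\frac z{(1-z^2)(2+\hat N_i)}\Big\}.\tag{5}$$

**Lemma 1.**

*(a) $W_j(y)\asymp W_j$, uniformly in $j$, $y$ and the $B_i$.*

*(b) The limit (1) exists, and $\kappa^j\mathbb EW_j^\theta\asymp\mathbb E\sum_{|v|=j}\hat F_z(v)^\theta\asymp\Lambda_z(\theta)^j$.*

*(c) $\Lambda_z(\theta)$ is continuous in each variable and strictly decreasing in $\theta$, from $\kappa$ to $0$.*

*(d) Let $\eta,\theta>0$ satisfy $\eta\Lambda_z(\theta)>1$. For each $x\in(0,1]$ there is $j\ge0$ with $(\eta\kappa)^j\,\mathbb P(W_j\ge x)\ge cx^{-\theta}$.*

*Proof.* (a) We have $\partial Y_i/\partial Y_{i-1}=Y_i^2\le z^2$ and $\partial\log Y_i/\partial Y_{i-1}=Y_i\le z$. So the derivative of $\log W_j(y)$ lies in $[0,z/(1-z^2)]$.

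(b) By (a) and the Markov property, $a_j=\kappa^j\mathbb EW_j^\theta$ satisfies $a_{i+j}\asymp a_ia_j$. Fekete's lemma, applied to both inequalities, gives $a_j\asymp\Lambda^j$ for some $\Lambda>0$. The many-to-one formula and (a) transfer this to $F_z$ and $\hat F_z$.

(c) We have $\Lambda_z(0)=\kappa$ and $\Lambda_z(\theta+\theta')\le z^{\theta'}\Lambda_z(\theta)$. Hölder's inequality gives log-convexity, and hence continuity for $\theta>0$. Continuity at $0$ follows from (5). Next, $d_xf(x)$ is a power series in $z$ with nonnegative coefficients, and it lies between $z$ and $z/(1-z^2)$. So $\log f(x)$ is locally Lipschitz in $z$, uniformly over trees. This gives continuity in $z$.

(d) Choose $\theta'>\theta$ with $\eta\Lambda_z(\theta')=1$. Let $J\ge1$ be the first index with $W_J<x$. Then $J\le J_0$ for a deterministic $J_0\le C(1+\log(1/x))$. By (b), the Markov property at $J$, and (a),
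$$c\le(\eta\kappa)^{J_0}\mathbb EW_{J_0}^{\theta'}\le C\,\mathbb E\big[(\eta\kappa)^JW_J^{\theta'}\big]\le Cx^{\theta'}\sum_{j<J_0}(\eta\kappa)^j\,\mathbb P(W_j\ge x).$$
The largest summand is at least $cx^{-\theta'}/J_0\ge cx^{-\theta}$. ∎

We now prove the theorem, with $z=1-\alpha$.

*Part (a).* Monotonicity gives $\lambda_c<1$. Cauchy–Schwarz gives $\Lambda_z(\theta_*/2)^2\le\Lambda_z(0)\Lambda_z(\theta_*)=\kappa$. Suppose that equality holds. Lemma 1(b) then gives $(\mathbb EW_j^{\theta_*/2})^2\ge c\,\mathbb EW_j^{\theta_*}$ for all $j$. By the Paley–Zygmund and Markov inequalities, $\log W_j$ lies in some interval of length $C$ with probability at least $c$.

Condition on the set $I=\{i\le j:\hat N_i\le1\}$, on the $B_i$ with $i\notin I$, and on the subtree that each $i\in I$ receives if $\hat N_i=1$. The variables $\hat N_i$, $i\in I$, are then i.i.d. nondegenerate Bernoulli variables. Changing one of them from $0$ to $1$ multiplies $Y_i$ by at most $2/(3-z^2)<1$, and it increases no later factor.

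So the configurations with $\log W_j$ in the interval contain no chain longer than a constant. They form a bounded number of antichains. By the LYM inequality [19], the probability of an antichain is at most the largest atom of the corresponding binomial law, which is $O((1+|I|)^{-1/2})$. Since $|I|\to\infty$ in probability, we have a contradiction.

*Part (b).* By (5), $\kappa z^\theta\,\mathbb E(2+\hat N)^{-\theta}\le\Lambda_z(\theta)\le\kappa z^\theta$. Thus $z^{\theta_*}\ge1/\kappa$, and so $\theta_*\to0$ as $z\to0$. It follows that $\Lambda_z(\theta_*/2)\ge\sqrt\kappa\,\mathbb E(2+\hat N)^{-\theta_*/2}\to\sqrt\kappa$. Combine this with (a).

*Part (c).* Suppose $\Phi\ge1$ and $\theta\in[0,1]$. By (5),
$$\Lambda_z(\theta)\asymp\mathbb E\big[N(1+N)^{-\theta}\big]\asymp\mathbb E(\Phi^*)^{1-\theta},$$
with constants that depend only on $\alpha$. Let $\Phi^*$ equal $t^2$ with probability $t^{-1/2}$ and $t$ otherwise, and let $t\to\infty$. Then $\kappa\asymp t^{3/2}$. Since $\Lambda_z(\theta)\ge ct^{1-\theta}$, we get $\theta_*\ge1-C/\log t$. Therefore $\Lambda_z(\theta_*/2)\le C\,\mathbb E(\Phi^*)^{1/2}\le C\sqrt t\le C\kappa^{1/3}$. ∎

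### Proof of Theorem 2

We first record the standard comparison between $G$ and $T$. Fix a constant $a\ge2$ that bounds the weights and such that all edge probabilities are at most $a/n$. Balls are regarded as induced subgraphs.

**Lemma 2.** *Let $1\le r=o(\log n)$, and let $R_r=e^{Cr}\log n$ for a large constant $C$.*

*(a) W.h.p., every $r$-ball has at most $R_r$ nodes and at most one cycle, and at most $e^{O(r)}\log^2n$ nodes have a cycle in their $r$-ball.*

*(b) Let $t$ be a rooted tree with $\pm1$ labels, depth at most $r$, and at most $R_r$ nodes. The probability that a given $r$-ball is isomorphic to $t$ is $1\pm n^{-1+o(1)}$ times the corresponding probability in $T$.*

*(c) Let $g(u)$ be a function of the isomorphism class of the labeled ball $B(u,r)$, with $|g(u)|\le n^{o(1)}|B(u,r)|^2$. Then w.h.p. $\frac1n\sum_ug(u)=\mathbb Eg(o)+O(n^{-1/4})$.*

*Proof.* (a) Explore a ball layer by layer. By Chernoff's bound, a layer of size $m$ is followed by one larger than $\max(6am,3\log_2n)$ with probability at most $n^{-3}$. This proves the size bound, and it also applies to $T$. A ball with two cycles contains a connected subgraph of minimum degree at least two, with $O(r)$ nodes and one more edge than nodes. The expected number of these is $e^{O(r)}/n$. A ball with a cycle has one of length at most $2r+1$, and the expected number of such cycles is $e^{O(r)}$. Markov's inequality and the size bound finish the proof.

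(b) Fix the weights on $t$, and let $m$ be its size. There are $n^{m-1}(1+O(m^2/n))$ ways to place its nonroot nodes. Each edge $xy$ contributes $\Phi_x\Phi_y(1+\lambda\sigma_x\sigma_y)/(n\bar d)$. Averaging over the other nodes, all forbidden edges are absent with probability $\exp(-\sum_{|x|<r}\Phi_x)(1+O(m^2/n))$. Up to the error terms, and with the same symmetry factor, the product is the density of $t$ under $T$.

(c) Set $g$ to zero unless the ball is a tree with at most $R_r$ nodes. By (a), this changes the average by $n^{-1+o(1)}$ w.h.p. It changes $\mathbb Eg(o)$ by $n^{-1+o(1)}$, by Cauchy–Schwarz and $\mathbb E|B(o,r)|^4\le e^{O(r)}$. The calculation in (b) also applies to two disjoint, nonadjacent balls. Two given nodes are within distance $2r+1$ with probability $n^{-1+o(1)}$. So the average has bias and variance at most $n^{-1+o(1)}$, and Chebyshev's inequality applies. ∎

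**Entries on the tree.** We work on $T$ until the last paragraph of this proof. Put $z_*=1-\alpha$. Since $w_{l+1}/w_l\to z_*$, for all $l,i\ge0$ we have
$$w_{l+i}\le Cz_+^i\,w_l\quad(z_*<z_+<1),\qquad w_{l+i}\ge cz_-^i\,w_l\quad(0<z_-<z_*).\tag{6}$$
The definition of $L$ gives $w_{L+1}\le\delta\le Cw_L$. Hence $\delta\le Ce^{-cL}$. Regularity gives $\log(1/\delta)\le CL^2$, and if $\alpha<1$ then $\log(1/\delta)\le CL$.

Let $S^\infty=\sum_{l\ge0}w_lP^l$ and $\bar S(u,v)=\max\{S^\infty(u,v),S^\infty(v,u)\}$. Since $S^\infty-\delta\le S\le S^\infty$ entrywise,
$$\log_+\frac{\bar S(u,v)}{2\delta}\le M(u,v)\le\log_+\frac{2\bar S(u,v)}\delta.\tag{7}$$

For $v\ne o$, define $s_j(v)=d_v\mathrm E_v[w_{\tau+j}]$, with $w_\infty=0$, and write $s=s_0$. These depend only on the branch of $o$ that contains $v$. The Markov property at $\tau$, reversibility and (6) give
$$\frac{s(v)}{\min(d_o,d_v)}\le\bar S(o,v)\le Cs(v).\tag{8}$$

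In the planted tree, reverse the walk. Then $s(v)$ is the expected sum of $w_l$ over the times $l$ at which a walk from $o$ visits $v$ before returning to $o$. Let $\tilde s(v)$ count only the first such visit. This quantity does not depend on the descendants of $v$. By (6), and within each branch,
$$\tilde s(v)\le s(v)\le C\tilde s(v),\qquad\sum_vs(v)\le1.\tag{9}$$

Let $m$ be a strict ancestor of $v$, of depth $j$. A superscript $m$ means that $m$ replaces $o$ as the root. The hitting time of $o$ from $v$ is the sum of two independent times, from $v$ to $m$ and from $m$ to $o$. The second is at least $j$. It equals $j$ with probability $1/D(m)$, where $D(m)$ is the product of the degrees on the path from $o$ to $m$, excluding $o$. So (6) yields
$$cF_{z_-}(m)\,s^m(v)\le s(v)\le CF_{z_+}(m)\,s^m(v),\tag{10}$$
$$s^m_j(v)/D(m)\le s(v)\le Cs^m_j(v),\tag{11}$$
$$s(v)\le C\,\tilde s(m)\,\hat F^m_{z_+}(v).\tag{12}$$
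The lower bound in (10) is for $\alpha<1$. For (12), apply (6) to the first of the two times, use (4) and (9), and set $\tilde s(o)=1$.

For $\eta\in(0,1]$ and $t>0$, define on the planted tree
$$U_j^\eta(t)=\mathbb E\sum_{v\ne o}\eta^{|v|}\log_+\frac{s_j(v)}t,\qquad U^\eta=U^\eta_0.$$
These functions are finite and nonincreasing in $t$. The child of $o$ alone gives
$$U_j^\eta(t)\ge\eta\log_+(w_{j+1}/t).\tag{13}$$
Put $t_0=w_1^2/e$ and $K=\exp(2\,\mathbb E\log(2+\hat N))$.

**Lemma 3.** *Let $x\in(0,1]$.*

*(a) There is $b>0$ such that $U^\eta(xt)\le Cx^{-b}U^\eta(t)$ for $t\le t_0$. If $\alpha=1$, this holds for every $b>0$.*

*(b) If $\alpha<1$, $\theta>0$ and $\eta\Lambda_{z_*}(\theta)>1$, then $U^\eta(xt)\ge cx^{-\theta}U^\eta(t)$ for all $t>0$.*

*(c) $U^\eta(K^{-j}t)\ge\frac12(\eta\kappa)^jU_j^\eta(t)$ for all $j\ge0$ and $t>0$.*

*Proof.* (a) Let $j$ be least with $Cz_+^j\le x$, where $C\ge1$ is the constant in (10). By (10), the nodes deeper than $j$ contribute at most $\kappa^jU^\eta(t)$ to $U^\eta(xt)$. The others contribute at most $j\kappa^j\log(1/(xt))$. By (13), $\log(1/(xt))\le C(1+j)U^\eta(t)$. The total is at most $C\kappa^{2j}U^\eta(t)$. This proves the claim with $b=2\log\kappa/\log(1/z_+)$. If $\alpha=1$, then $z_+$ can be arbitrarily small.

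(b) Choose $z_-<z_*$ with $\eta\Lambda_{z_-}(\theta)>1$, and define $W_j$ using $z_-$. Apply the many-to-one formula at depth $j+1$, together with (10) and Lemma 1(a). For a constant $c_0>0$, this gives
$$U^\eta(c_0xt)\ge(\eta\kappa)^j\,\mathbb P(W_j\ge x)\,U^\eta(t).$$
Lemma 1(d) proves the claim for factors at most $c_0$. Monotonicity covers the remaining factors.

(c) On the marked path, $D(m)\le K^j$ with probability at least $1/2$, by Markov's inequality for $\log D(m)$. Use the many-to-one formula and (11). ∎

**Moments.** Averaging over the labels, define
$$\mu=\mathbb E\big[\sigma_o(M\sigma)_o\big]=\mathbb E\sum_v\lambda^{|v|}M(o,v),$$
$$V=\mathbb E\big[(M\sigma)_o^2\big]=\mathbb E\sum_{v,v'}\lambda^{\mathrm{dist}(v,v')}M(o,v)M(o,v').$$
Restricting to $d_o=1$ and using (7), (8) and Lemma 3(a), we get
$$\mu\ge cU^\lambda(2\delta)\ge cU^\lambda(\delta)\to\infty.\tag{14}$$

To bound $V$, group the pairs by their last common ancestor $m$. For a child $y$ of $m$, let $Q_y=\sum_{v\in T_y}\lambda^{|v|-|m|}M(o,v)$. The group of $m$ contributes
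$$M(o,m)^2+2M(o,m)\sum_yQ_y+\sum_{y\ne y'}Q_yQ_{y'}.$$
Let $a_m$ be a function of the tree cut at $m$, with $M(o,m)\le a_m$. Suppose that each $Q_y$ is bounded by a function of that cut tree and of $T_y$, whose mean over $T_y$ is at most $a_m$. The subtrees $T_y$ are independent, and their number has a finite second moment. Therefore
$$V\le C\,\mathbb E\sum_ma_m^2.\tag{15}$$

**Lemma 4.** *If $\lambda>\lambda_c(\alpha)$, then $V\le C\mu^2$. Moreover, there is $H\le e^{-cL}\mu^2\log^Cn$ with $\mathbb P(\mathrm{load}(o)>H)=o(1/n)$.*

*Proof for $\alpha<1$.* Choose $\theta>\theta_*/2$ with $\lambda\Lambda_{z_*}(\theta)>1$. Then choose $\theta'\in(\theta_*,2\theta)$, and $z_+>z_*$ with $\Lambda_{z_+}(\theta')<1$. In this case, $F$, $\hat F$ and $f$ refer to $z_+$.

By (7), (8), (10) and (4), every strict descendant $v$ of $m$ satisfies $M(o,v)\le\log_+(C\hat F(m)s^m(v)/\delta)$. Also $M(o,m)\le\log_+(C\hat F(m)/\delta)$. In view of (13), we may take $a_m=CU^\lambda(\delta/(C\hat F(m)))$. By Lemma 3(b) and then 3(a), this is at most $C\hat F(m)^\theta U^\lambda(\delta)$. Hence
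$$V\le CU^\lambda(\delta)^2\sum_j\Lambda_{z_+}(2\theta)^j\le C\mu^2.$$
Lemma 3(b) with $t=t_0$ also gives $\mu\ge c\delta^{-\theta}$.

For the load, we first show that
$$\sum_{|v|\le L}F(v)^{\theta'}\le\log^Cn\quad\text{with probability }1-o(1/n).\tag{16}$$

Cut the tree at all nodes of depth $h$, and write $f^{[h]}$ and $F^{[h]}$ for the new values. Suppose $x\ne o$ lies $i\ge1$ levels above the cut. Walks from a child $y$ of $x$ agree in the two trees for at least $i-1$ steps, so $0\le f^{[h]}(y)-f(y)\le z_+^{i-1}$. By (3),
$$\frac{f^{[h]}(x)}{f(x)}=1+f^{[h]}(x)\sum_y\big(f^{[h]}(y)-f(y)\big)\le1+Cz_+^{i-1}.$$
Thus $F^{[h]}(v)\le C\hat F(v)$ for $|v|=h$, with $C$ independent of $h$. By Lemma 1(b), we can fix $h$ so that $\mathbb E\sum_{|v|=h}F^{[h]}(v)^{\theta'}\le1/2$. We require this for both the root and the nonroot offspring law at the top.

Let $\Delta=\lceil4\log_2n\rceil$. With probability $1-o(1/n)$, all degrees up to depth $L+h$ are at most $\Delta$. Call this event $\mathcal D$.

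For a node $x$ and a descendant $y$ that is $h$ levels below it, let $\omega(x,y)$ be $F^{[h]}(y)^{\theta'}$ computed in $T_x$. Replace it by zero if $x$ has more than $\Delta^h$ such descendants. For $|v|=jh$, let $\omega(v)\le1$ be the product of these weights over the $j$ blocks of the path to $v$. Put $\Omega_j=\sum_{|v|=jh}\omega(v)$.

Given the first $jh$ levels, the sums $\sum_y\omega(x,y)$ for $|x|=jh$ are independent. They lie in $[0,\Delta^h]$ and have mean at most $1/2$. Since $e^t\le1+2t$ on $[0,1]$, the sequence $\exp(\Omega_j/\Delta^h)$ is a supermartingale. So, with probability $1-o(1/n)$, we have $\Omega_j\le2\Delta^h\log n$ for all $j\le L$.

On $\mathcal D$, monotonicity under cutting gives $F(v)^{\theta'}\le\omega(v)$ for $|v|=jh\le L$. Each such node has at most $h\Delta^h$ descendants within $h-1$ levels, and their $F$-values are no larger than its own. This proves (16).

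If the path from $u$ to $v$ contains $o$ and has length at most $L$, then $\bar S(u,v)\le C\Delta F(u)F(v)$ on $\mathcal D$. This follows from $S^\infty\le C\sum_lz_+^lP^l$, the Markov property at $o$, and reversibility. By (7), $M(u,v)^2\le C(\bar S(u,v)/\delta)^{\theta'}$. So (16) allows $H=\delta^{-\theta'}\log^Cn$. Since $\theta'<2\theta$ and $\delta\le Ce^{-cL}$, this $H$ is small enough.

*Proof for $\alpha=1$.* Since $\kappa\lambda^2>1$, we can choose $b>0$ and $\kappa'$ with $\kappa<\kappa'<(\kappa\lambda K^{-b})^2$. By Lemma 3(c) and 3(a), for each constant $C_0\ge1$,
$$U_j^\lambda(\delta/C_0)\le C(\kappa\lambda K^{-b})^{-j}\,U^\lambda(\delta).\tag{17}$$
For $|m|=j$, we have $\bar S(o,m)\le\sum_{l\ge j}w_l\le Cw_j$. By (11) and (13), we may take
$$a_m=C\big(U_j^\lambda(\delta/C)+U^\lambda_{\max(j-1,0)}(\delta/C)\big).$$
Then (15) and (17) give
$$V\le CU^\lambda(\delta)^2\sum_j\kappa^j(\kappa\lambda K^{-b})^{-2j}\le C\mu^2.$$
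Since $\delta\le Cw_L$, (13) gives $U^\lambda_{L-1}(\delta/C_0)\ge\lambda$ for large $C_0$. So (14) and (17) give $\mu\ge c(\kappa\lambda K^{-b})^L$.

A sum of $q$ independent copies of $N$ exceeds $\kappa'q$ with probability at most $e^{-cq}$. By induction over the levels, with probability $1-o(1/n)$ each level $j\le L$ has at most $C(\kappa')^j\log n$ nodes. A pair that contributes to $\mathrm{load}(o)$ has depths summing to at most $L$, and every entry of $M$ is at most $CL^2$. So $H=(\kappa')^L\log^Cn$ works. ∎

**Lemma 5.** *Let $\alpha<1$ and $\lambda<\lambda_c(\alpha)$. For every fixed $A>0$,*
$$\mathbb P\Big(\sum_vM(o,v)^2\ge A(V+1)\Big)\ge n^{-o(1)}.$$

*Proof.* Choose $\theta\in(0,\theta_*/2)$ and $z_+>z_*$ with $\lambda\Lambda_{z_+}(\theta)<1$. Choose also $\theta'\in(2\theta,\theta_*)$. By (7)–(9) and (12), every $v\in T_m$ satisfies
$$M(o,v)\le C\,\hat F^m_{z_+}(v)^\theta\,\big(\tilde s(m)/\delta\big)^\theta\,\mathbf 1\{\tilde s(m)\ge\delta/C\}.$$
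The series $\sum_j(\lambda\Lambda_{z_+}(\theta))^j$ converges. So (15) gives
$$V\le C\,\mathbb E\sum_m\big(\tilde s(m)/\delta\big)^{2\theta}\,\mathbf 1\{\tilde s(m)\ge\delta/C\}.$$

The expected number of $m\ne o$ with $\tilde s(m)\ge t$ is at most $\bar d\,U^1(t/e)$. Since $\Lambda_{z_*}(\theta')>1$, Lemma 3 bounds this by $C2^{-i\theta'}U^1(\delta)$ for $t=2^i\delta/C$ and $i\ge0$. It also gives $U^1(\delta)\ge c\delta^{-\theta'}$, which dominates the term $m=o$. Summing over $i$, we obtain
$$V+1\le CU^1(\delta).\tag{18}$$

For a child $y$ of $o$, let $\Xi_y$ be the sum of $\log_+(s(v)/(2e\delta))$ over the leaves $v$ of $T_y$. These variables are i.i.d. and independent of $d_o$. By (7), (8) and the inequality $x^2\ge\max(x-1,0)$,
$$\sum_vM(o,v)^2\ge\sum_y\Xi_y.$$
A node $v$ is a leaf with probability $\mathbb P(N=0)>0$, independently of $\tilde s(v)$. So (9) and Lemma 3(a) give $\mathbb E\,\Xi_y\ge cU^1(C\delta)\ge cU^1(\delta)$. Also $\Xi_y\le1/\delta$ by (9). Hence $\Xi_y\ge\frac12\mathbb E\,\Xi_y$ with probability at least $c\delta$.

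For a fixed $q$, the root has $q$ children, all with this property, with probability at least $c_q\delta^q=n^{-o(1)}$. By (18), a large enough $q$ proves the lemma. ∎

**Back to the graph.** The matrix $M$ is $(L+1)$-local, and its entries are at most $CL^2$. By Lemma 2(c), w.h.p.
$$\sigma^\top M\sigma=n(\mu+o(1)),\qquad\|M\sigma\|^2=n(V+o(1)).$$

*Part (i).* Let $L\ge C\log\log n$ and $k\ge e^{CL}$, with $C$ large. Lemma 4 and Theorem 5 give $\mathrm{sv}_{k+1}(M)=o(\mu)$ w.h.p. Therefore
$$\tfrac12n\mu\le\sigma^\top M\sigma\le\|\Pi\sigma\|\,\|M\sigma\|+n\|(I-\Pi)M\|\le C\mu\sqrt n\,\|\Pi\sigma\|+o(n\mu).$$
Thus $\|\Pi\sigma\|^2\ge cn$.

*Part (ii).* For $\alpha=1$, this follows from Theorem 3. For $\alpha<1$, fix $A$. By Lemmas 5 and 2(c), w.h.p. at least $n^{1-o(1)}$ columns of $M$ have squared norm at least $A(V+1)$. By Lemma 2(a), we can greedily select $n^{1-o(1)}\ge k$ of them at pairwise distance greater than $2L$. Their supports are disjoint, so $\mathrm{sv}_k(M)^2\ge A(V+1)$. The range of $\Pi$ lies in the span of the eigenvectors whose eigenvalues have modulus at least $\mathrm{sv}_k(M)$. Hence
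$$\|\Pi\sigma\|^2\le\|M\sigma\|^2/\mathrm{sv}_k(M)^2\le n/A.$$
Since $A$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 3

Choose $\kappa'>\kappa$ with $\kappa'\lambda^2<1$. W.h.p. $\sum_u\Phi_u^2\le\kappa'n\bar d$, and we condition on such weights. Let $\mathbb Q$ be the law of the graph when $\lambda=0$, with edge probabilities $p_{uv}$. Let $\mathcal L_\sigma$ be the likelihood ratio, with respect to $\mathbb Q$, of the graph given $\sigma$.

For independent label vectors $\sigma,\sigma'$, put $\chi_u=\sigma_u\sigma'_u$ and $Y=\sum_u\Phi_u\chi_u/\sqrt{n\bar d}$. Then
$$\mathbb E_{\mathbb Q}[\mathcal L_\sigma\mathcal L_{\sigma'}]=\prod_{u<v}\Big(1+\frac{\lambda^2\chi_u\chi_vp_{uv}}{1-p_{uv}}\Big)\le Ce^{\lambda^2Y^2/2}.$$
For a projector $\Pi(G)$ of rank at most $k$, Cauchy–Schwarz gives
$$\mathbb E\|\Pi\sigma\|^2=\mathbb E_{\mathbb Q}\big\langle\Pi,\mathbb E_\sigma[\mathcal L_\sigma\sigma\sigma^\top]\big\rangle\le C\sqrt k\,\Big(\mathbb E\Big[\big(\textstyle\sum_u\chi_u\big)^2e^{\lambda^2Y^2/2}\Big]\Big)^{1/2}.$$
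The variable $Y$ is subgaussian with variance proxy $\kappa'$. So $e^{\lambda^2Y^2/2}$ is bounded in $L^q$ for some $q>1$. By Hölder's inequality, the right side is at most $C\sqrt{kn}=o(n)$. ∎

### Proof of Theorem 4

We use the matrix Chernoff bound [21, Theorem 1.1] in the following form. If $X_y$ are independent positive semidefinite $n\times n$ matrices with $\|X_y\|\le\beta$, then
$$\mathbb P\Big(\Big\|\sum_yX_y\Big\|\ge t\Big)\le n\,2^{-t/\beta}\qquad\text{for }t\ge6\Big\|\sum_y\mathbb EX_y\Big\|.\tag{19}$$
Write $I_Z$ for the coordinate projector of a node set $Z$. Write $\Pi_s(M)$ for the projector onto the eigenvalues of $M$ of modulus greater than $s$.

**Lemma 6.** *Let $M_1,M_2$ be symmetric. Suppose that $M_1-M_2$ is supported on $Z\times Z$ and has norm at most $\rho$. For $s\ge0$ and $g>0$,*
$$\big\|\Pi_{s+g}(M_1)\big(I-\Pi_s(M_2)\big)\big\|\le\frac\rho g\,\big\|\Pi_{s+g}(M_1)I_Z\big\|.$$

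*Proof.* Let $X$ be the product on the left. Then $\|M_1X\|\ge(s+g)\|X\|$ and $\|XM_2\|\le s\|X\|$. Moreover,
$$M_1X-XM_2=\Pi_{s+g}(M_1)\,I_Z\,(M_1-M_2)\big(I-\Pi_s(M_2)\big).$$
Take norms. ∎

Put $J=\lceil\log_2n\rceil$, $\epsilon=1/(8\sqrt{5J})$ and $g=\rho/\epsilon$. With $M=M(G)$, define
$$\mathcal F(s)=\max_v\|\Pi_s(M)I_{B(v,r)}\|.$$
Fix a node $u$ and a level $s\in\{0,2g,\dots,2(J-1)g\}$. Let $B=B(u,r)$, $Z=B(u,2r)$, $G_0=G\setminus B$, and $\Pi^0=\Pi_{s+g}(M(G_0))$. By locality and symmetry, $M-M(G_0)$ is supported on $Z\times Z$. Also $\Pi^0I_B=0$. Write $B_0(y)$ for the $r$-ball of $y$ in $G_0$, and put
$$\mathcal F_0=\max_{y\notin B}\|\Pi^0I_{B_0(y)}\|,\qquad\gamma=\|\Pi^0I_Z\|.$$

*The random step.* Reveal all pairs with an endpoint in $B(u,r-1)$, which determines $B$. Then reveal $G_0$. Let $\partial B$ be the set of nodes outside $B$ that are adjacent to $B$. Conditionally, the events $\{y\in\partial B\}$ are independent, and each has probability at most $p|B|$.

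Set $X_y=\mathbf 1\{y\in\partial B\}\,\Pi^0I_{B_0(y)}\Pi^0$. The balls $B_0(y)$ with $y\in\partial B$ cover $Z\setminus B$, so $\gamma^2\le\|\sum_yX_y\|$. We also have $\|X_y\|\le\mathcal F_0^2$ and
$$\Big\|\sum_y\mathbb EX_y\Big\|\le p|B|\max_y|B_0(y)|\le pR^2.$$
By (19), with probability at least $1-n^{-4}$,
$$\gamma\le R\sqrt{6p}+\sqrt{5J}\,\mathcal F_0.\tag{20}$$
With probability at least $1-n^{-2}$, this holds for all $u$ and $s$. Assume from now on that it does, and that the hypothesis on $\rho$ holds.

*The deterministic step.* Apply Lemma 6 with $M_1=M(G_0)$ and $M_2=M$. Since $B_0(y)\subseteq B(y,r)$,
$$\mathcal F_0\le\mathcal F(s)+\|\Pi^0(I-\Pi_s(M))\|\le\mathcal F(s)+\epsilon\gamma.$$
Substituting in (20) gives $\gamma\le\frac87\big(R\sqrt{6p}+\sqrt{5J}\,\mathcal F(s)\big)$.

Next, let $\Pi^+=\Pi_{s+2g}(M)$. Lemma 6 with the matrices exchanged gives $\|\Pi^+(I-\Pi^0)\|\le\epsilon\|\Pi^+I_Z\|$. Hence $\|\Pi^+I_Z\|\le\gamma+\epsilon\|\Pi^+I_Z\|$, and so $\|\Pi^+I_Z\|\le\frac87\gamma$. Because $\Pi^0I_B=0$,
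$$\|\Pi^+I_B\|=\|\Pi^+(I-\Pi^0)I_B\|\le\tfrac87\epsilon\gamma\le\tfrac14\mathcal F(s)+\tfrac14R\sqrt p.$$

Maximize over $u$ and iterate from $\mathcal F(0)\le1$. We get $\mathcal F(2gJ)\le4^{-J}+R\sqrt p/3\le R\sqrt p$. Finally, $2gJ\le36\rho J^{3/2}$, and every diagonal entry of $\Pi_{2gJ}(M)$ is at most $\mathcal F(2gJ)^2$. The rank of a projector is its trace, which gives the count. ∎

### Proof of Theorem 5

In any graph, call a node *bad* if its load exceeds $H$. Obtain $M'$ from $M$ by setting $M(u,v)$ to zero whenever some shortest path from $u$ to $v$ contains a bad node. The load of $x$ is determined by $B(x,2L+1)$. So $M'$ is an $r$-local rule with $r=3L+1$.

By Lemma 2(b) and the hypothesis, w.h.p. no bad node has a $(2L+1)$-ball that is a tree with at most $R_{2L+1}$ nodes. So Lemma 2(a) leaves at most $e^{CL}\log^2n$ bad nodes. Only rows within distance $L$ of them change. Hence
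$$\operatorname{rank}(M-M')\le e^{CL}\log^3n.\tag{21}$$

It remains to verify the hypothesis of Theorem 4 for $M'$. Fix $u$, let $Z=B(u,2r)$, and let $G'$ be either $G$ or $G\setminus B(u,r)$. For each nonzero entry of $I_ZM'(G')I_Z$, fix a shortest path in $G'$. These paths have length at most $L$, lie in $B(u,2r+L)$, and contain no node that is bad in $G'$. By Lemma 2(a), w.h.p. for every $u$, their union becomes a forest after at most one edge is deleted.

The entries whose paths use the deleted edge have total squared size at most $H$. So they form a matrix of norm at most $\sqrt H$.

For the other entries, root the forest. Classify each pair by the distances $(i,j)$ from its two ends to their last common ancestor. Within one class, different ancestors give blocks with disjoint rows and disjoint columns. All paths of a block pass through its ancestor, so the block has Frobenius norm at most $\sqrt H$. Each of the at most $(L+1)^2$ classes therefore has operator norm at most $\sqrt H$.

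Thus $\|I_ZM'(G')I_Z\|\le((L+1)^2+1)\sqrt H$ for both choices of $G'$. The difference of the two matrices is supported on $Z\times Z$, so we may take $\rho=2((L+1)^2+1)\sqrt H$. Apply Theorem 4 conditionally on the labels and weights, with $p=a/n$. W.h.p., $M'$ has at most $aR_r^2\le e^{CL}\log^2n$ eigenvalues of modulus greater than $CL^2\sqrt H\log^{3/2}n$. Combining this with (21) and Weyl's inequality proves the theorem. ∎
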